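\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\B{\mathbb{B}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf Global control through operators:\\
static potentials for prescribed laser pulses\\ in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $i\partial_t\psi=(-\Delta+V(x)+\eps(t)x_1)\psi$ on $\R^d$, $d\ge2$. The final time and the integrable laser pulse $\eps$ are imposed, and the only control is the static potential $V$. It is real, smooth and compactly supported, with no bound on its size or its support. We show that the propagators are strongly dense in the unitary group if and only if the pulse differs from its time reversal. In that case, every $N\times N$ matrix of norm less than one is exactly the matrix of transition amplitudes between $N$ given real orthonormal states. More generally, a unitary response to all pulses is a limit of responses of potentials, pulse by pulse in the strong topology, if and only if it is causal and reciprocal. The exact result also holds for finite systems with a zero-diagonal dipole moment, provided that auxiliary levels are allowed. Without them it fails for every number $N\geq2$ of levels.
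\end{abstract}

\section{Introduction}

In quantum control, one usually fixes a system and looks for a laser field. Approximate controllability in large time is then known for many Hamiltonians with discrete spectrum~\cite{CMSB}. In small time it can fail~\cite{BCT}, and it has been obtained with several control fields in~\cite{BP}. Work on Hamiltonian identification also relies on the freedom to vary the field~\cite{LMRT,LTRR}.

Laurent, Rabitz, Salomon and Turinici~\cite{LRST} reversed these roles. They fix the field and the final time, and ask which fields allow a target propagator to be reached by a choice of the real matrices that describe the system. They prove a local result near a vanishing dipole moment, under a condition on the Fourier transform of the field. They also propose a Newton method, which is pursued in~\cite{NSS}. The preparation of states by static Hamiltonians in finite dimension, with no field, is studied in~\cite{AMRS}. We do not know of earlier work that characterizes the suitable fields globally, or that treats the problem of~\cite{LRST} for the Schr\"odinger equation itself.

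Here we solve the global problem for the model that motivates~\cite{LRST}: a kinetic energy, a real potential and the dipole coupling, in dimension $d\geq2$. Only the potential is chosen. We obtain three results.
\begin{itemize}
\item We determine all the unitary responses to laser pulses that potentials can approximate, on finitely many pulses and states at a time. They are those that satisfy two identities, causality and reciprocity (Theorem~\ref{Th:closure}).
\item For one pulse, or for finitely many pulses that are separated in a sense that covers analytic ones, the matrices of transition amplitudes can be prescribed exactly. It suffices that they be reciprocal and of norm less than one. The same holds in the matrix model of~\cite{LRST} with auxiliary levels (Theorem~\ref{Th:exact}).
\item A given pulse can be made to approximate every unitary operator strongly if and only if it is not symmetric in time (Corollary~\ref{Cor:one}).
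\end{itemize}
The pulses may be arbitrarily weak, short and irregular. In exchange, we give no bound on the potentials, and we do not treat $d=1$.

The proofs use several existing ideas. Running a sequence of gates with a clock goes back to Feynman~\cite{F}; a clock whose Hamiltonian is a momentum is used in~\cite{MSK}. Our clock has a second hand, which reads the pulse and returns close to its initial position for all the pulses considered. We combine its readings by commutators, as in Barrington's theorem~\cite{Ba}. The topological passage from approximate control to exact control of finitely many coordinates is in the spirit of~\cite{AS}. Finally, we need to produce non-local couplings by a microstructure. This is done for diffusion functionals in~\cite{CS}, and with resonant links of either sign for networks in~\cite{MS}. Lemma~\ref{Le:nonlocal} is an auxiliary statement of that kind, for which we give a full proof.

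Section~\ref{sec:setting} formulates the problem. The controllability results are stated in Section~\ref{sec:results} and deduced there from two propositions, which are proved in Section~\ref{sec:constr}. Section~\ref{sec:sharp} shows that three restrictions in Theorem~\ref{Th:exact} cannot be removed.

We end with some notation. As in~\cite{LRST}, $\mathcal S_\R$ is the set of real symmetric matrices and $\mathcal S^0_\R$ is the subset of those with zero diagonal, the size being given by the context. We set $L^2=L^2(\R^d;\C)$ and $\mathcal V=C_c^\infty(\R^d;\R)$. Matrices and operators carry the operator norm. The transpose of an operator on $L^2$ is $W^Tf=\overline{W^*\bar f}$, and $W$ is called symmetric if $W^T=W$. Products, inverses and transposes are continuous on the unitary group for the strong topology.

\section{Setting of the problem}\label{sec:setting}

Throughout, $T>0$ and $d\geq2$ are fixed. A \emph{pulse} is an element $\eps$ of $L^1(0,T;\R)$. Its time reversal and its primitive are
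$$\check\eps(t)=\eps(T-t),\qquad E_\eps(t)=\int_0^t\eps .$$
For $V\in\mathcal V$, let $U^\eps_V$ be the propagator at time $T$ of
\begin{equation}\label{eq:pde}
i\partial_t\psi=[-\Delta+V(x)+\eps(t)x_1]\psi .
\end{equation}
When $V=0$, the propagator at time $t$ is $e^{-iE_\eps(t)x_1}\exp(-i\int_0^t|{-i\nabla}-E_\eps(s)e_1|^2ds)$. The general case is defined from it by the Dyson series. Thus $U_V^\eps$ is unitary, and
\begin{equation}\label{eq:lip}
\|U^\eps_V-U^\eps_{V'}\|\le T\|V-V'\|_\infty .
\end{equation}
For $H_0,\mu\in\mathcal S_\R$, we write $\varphi^\eps(H_0,\mu)=U(T)$, where
\begin{equation}\label{eq:ode}
i\dot U(t)=[H_0+\eps(t)\mu]U(t),\qquad U(0)=Id .
\end{equation}
The question raised in~\cite{LRST} is whether $\varphi^\eps$ maps $\mathcal S_\R\times\mathcal S_\R^0$ onto the unitary group.

Whatever the potential, the family $W^\eps=U_V^\eps$ satisfies
\begin{align}
W^{\check\eps}&=(W^\eps)^T, \label{eq:rec}\\
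W^{\eps}&=W^{\eps\one_{(t,T)}}\,(W^0)^{-1}\,W^{\eps\one_{(0,t)}},\qquad 0<t<T. \label{eq:caus}
\end{align}
The first identity is \emph{reciprocity}. It holds because $\overline{\psi(T-t)}$ solves~\eqref{eq:pde} for $\check\eps$ when $\psi$ solves it for $\eps$. The second is \emph{causality}, in the form given to it by Bogoliubov~\cite{BS}. It follows by splitting each propagator at time $t$. Both identities hold for~\eqref{eq:ode} as well. We ask whether there is any other constraint.

Let $\mathcal E$ be a finite set of pulses that is stable under time reversal. We call it \emph{separated} if, for each $\eps\in\mathcal E$, the set of its \emph{private times}
$$\{t:\ \eps(t)\neq\eps'(t)\text{ for all }\eps'\in\mathcal E\setminus\{\eps\}\}$$
has positive measure. The set $\{\eps,\check\eps\}$ is separated for every pulse $\eps$. So is every finite set of real-analytic pulses that is stable under time reversal.

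\section{Global controllability results}\label{sec:results}

\subsection{Two intermediate results}

Let $\mathcal E$ be a finite set of pulses, stable under time reversal, and fix a pointwise representative of each. Let $\pi(t)$ be the partition of $\mathcal E$ according to the value $\eps(t)$. A \emph{program} of size $N$ at times $0<t_1<\dots<t_p<T/2$ is a family $G=(G_k^\eps)$ of Hermitian $N\times N$ matrices of norm at most $4$, such that $\eps\mapsto G_k^\eps$ is constant on the blocks of $\pi(t_k)$. We associate with it
\begin{equation}\label{eq:prog}
X^\eps=e^{-iG^\eps_p}\cdots e^{-iG_1^\eps},\qquad W_G^\eps=(X^{\check\eps})^TX^\eps .
\end{equation}
Every unitary matrix is of the form $e^{-iG}$ with $\|G\|\le4$, so the bound does not restrict the gates. Our first tool says that time-independent real matrices can run any program.

\begin{proposition}\label{Pr:clock}
There is a null set $\mathcal N$ with the following property. Given times $0<t_1<\dots<t_p<T/2$ outside $\mathcal N$ and $\delta>0$, there is $q\in\N$ such that, for every $N$, one can find $\mu\in\mathcal S_\R^0$ and a real-affine map $G\mapsto H_0(G)\in\mathcal S_\R$, of size $qN$, with
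$$\|\varphi^\eps(H_0(G),\mu)J-JW_G^\eps\|\le\delta$$
for all $\eps\in\mathcal E$ and all programs $G$ of size $N$ at these times. Here $J:\C^N\to\C^{qN}$ is the inclusion of the first $N$ coordinates.
\end{proposition}

Our second tool says that a potential can imitate both $H_0$ and $\mu$ at the final time.

\begin{proposition}\label{Pr:simul}
Let $\mu\in\mathcal S_\R$ have size $n$, and let $\mathcal A\subset\mathcal S_\R$ be compact. Let $\Psi:\C^n\to L^2$ be an isometry whose columns belong to $\mathcal V$. For each $\delta>0$ there is an affine map $H_0\mapsto V(H_0)\in\mathcal V$ such that
$$\|U^\eps_{V(H_0)}\Psi-\Psi\varphi^\eps(H_0,\mu)\|\le\delta,\qquad \eps\in\mathcal E,\ H_0\in\mathcal A .$$
\end{proposition}

\subsection{Approximate controllability}

\begin{theorem}\label{Th:closure}
Let $d\ge2$. Let $\mathcal P$ be a set of pulses that contains $0$ and is stable under time reversal and under multiplication by indicator functions of intervals, for instance $\mathcal P=L^1(0,T;\R)$. For a family $(W^\eps)_{\eps\in\mathcal P}$ of unitary operators on $L^2$, the following are equivalent.
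\begin{enumerate}
\item[(i)] The family satisfies~\eqref{eq:rec} and~\eqref{eq:caus}.
\item[(ii)] For all finite sets $\mathcal E\subset\mathcal P$ and $\mathcal F\subset L^2$ and all $\delta>0$, there is $V\in\mathcal V$ such that
$$\|U_V^\eps f-W^\eps f\|\le\delta,\qquad \eps\in\mathcal E,\ f\in\mathcal F .$$
\end{enumerate}
\end{theorem}

\begin{proof}
The two identities pass to strong limits in the unitary group, so (ii) implies (i). Assume (i), and enlarge $\mathcal E$ so that it is stable under time reversal.

\emph{Step 1: a subdivision of $[0,T/2]$.} Say that a partition of $\mathcal E$ \emph{occurs} in an interval if it equals $\pi(t)$ on a subset of positive measure of that interval. There are finitely many partitions. Hence, for each $t$, those that occur in $(t,t+r)$ do not depend on $r$ when $r$ is small, and likewise for $(t-r,t)$. By Cousin's covering lemma, $[0,T/2]$ splits into consecutive intervals $I_1,\dots,I_m$, each of which is one of these small one-sided intervals.

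A partition that occurs in $I_j$ therefore occurs arbitrarily close to one fixed endpoint of $I_j$. Consequently, any finite sequence of such partitions is equal to $\pi(t)$ along an increasing sequence of times in the interior of $I_j$ and outside $\mathcal N$.

\emph{Step 2: factorization.} Set $S^\eps=(W^0)^{-1}W^\eps$. By~\eqref{eq:caus}, $S^\eps=S^{\eps\one_{(t,T)}}S^{\eps\one_{(0,t)}}$. By~\eqref{eq:rec}, $W^0$ is symmetric, and so are its bounded Borel functions. Thus $W^0=R^TR$ for a unitary square root $R$ of $W^0$. Writing $a=\eps\one_{(0,T/2)}$ and $b=\eps\one_{(T/2,T)}$, we get
$$W^\eps=W^bS^a=(S^{\check b})^TW^0S^a .$$
Since $\check b=\check\eps\one_{(0,T/2)}$, this means that
\begin{equation}\label{eq:fact}
W^\eps=(Y^{\check\eps})^TY^\eps,\qquad Y^\eps=w_m^\eps\cdots w_1^\eps,
\end{equation}
where $w_j^\eps=S^{\eps\one_{I_j}}$ for $j<m$ and $w_m^\eps=RS^{\eps\one_{I_m}}$. The factor $w_j^\eps$ depends only on the restriction of $\eps$ to $I_j$.

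Choose an orthonormal basis $(\psi_a)$ of $L^2$ in $\mathcal V$. Let $SU(N)$ act on the first $N$ basis vectors and fix the others. The union of these groups is strongly dense in the unitary group. We replace the finitely many operators $w_j^\eps$, $\eps\in\mathcal E$, by elements of one $SU(N)$, equal operators being replaced by equal ones. This can be done with an arbitrarily small change in $(Y^{\check\eps})^TY^\eps f$ for $f\in\mathcal F$. Increasing $N$ and approximating, we may also assume that $\mathcal F$ lies in the span of $\psi_1,\dots,\psi_N$.

\emph{Step 3: a program.} For a partition $\pi$ of $\mathcal E$, let $\mathcal G_\pi$ be the group of maps $\mathcal E\to SU(N)$ that are constant on its blocks. Take blocks $P\in\pi$ and $P'\in\pi'$. Consider the map equal to $g$ on $P$ and the map equal to $g'$ on $P'$, both equal to $Id$ elsewhere. Their commutator equals $gg'g^{-1}g'^{-1}$ on $P\cap P'$ and $Id$ elsewhere. Commutators generate $SU(N)$, so $\mathcal G_\pi$ and $\mathcal G_{\pi'}$ generate the group attached to the common refinement of $\pi$ and $\pi'$.

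Two pulses that share a block in every partition occurring in $I_j$ agree almost everywhere on $I_j$. Hence $\eps\mapsto w_j^\eps$ is a finite product of elements of groups $\mathcal G_\pi$, with $\pi$ occurring in $I_j$. By Step 1, there is a program $G$, at times outside $\mathcal N$, for which $X^\eps=Y^\eps$ for all $\eps\in\mathcal E$. We apply Proposition~\ref{Pr:clock} to $G$, and then Proposition~\ref{Pr:simul} with $\Psi=(\psi_1,\dots,\psi_{qN})$. This gives (ii).
\end{proof}

\subsection{Exact controllability of transition amplitudes}

We call a family of matrices $(M^\eps)_{\eps\in\mathcal E}$ \emph{reciprocal} if $M^{\check\eps}=(M^\eps)^T$ for all $\eps$.

\begin{theorem}\label{Th:exact}
Let $\mathcal E$ be a separated set of pulses and $0<r<1$. Let $(M^\eps)_{\eps\in\mathcal E}$ be a reciprocal family of complex $N\times N$ matrices with $\|M^\eps\|\le r$.
\begin{enumerate}
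\item[(i)] Let $d\geq2$, and let $\psi_1,\dots,\psi_N\in L^2$ be real and orthonormal. Then there is $V\in\mathcal V$ such that
$$\langle\psi_a,U_V^\eps\psi_b\rangle=M^\eps_{a,b},\qquad \eps\in\mathcal E,\ 1\le a,b\le N .$$
\item[(ii)] There is $(H_0,\mu)\in\mathcal S_\R\times\mathcal S^0_\R$, of size $CN$, such that $M^\eps$ is the upper left $N\times N$ block of $\varphi^\eps(H_0,\mu)$ for every $\eps\in\mathcal E$. The integer $C$ depends only on $\mathcal E$ and $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the compact convex set of reciprocal families of $N\times N$ matrices of norm at most $1$, normed by the maximum over $\mathcal E$. We first build a program $G(L)$ of size $3N$, at fixed times and continuous in $L\in\mathcal B$, such that the upper left block of $W^\eps_{G(L)}$ is $L^\eps$.

For an isometry $Z:\C^N\to\C^{2N}$, set
$$G_Z=\frac\pi2\begin{pmatrix}0&-iZ^*\\ iZ&0\end{pmatrix},\qquad\text{so that}\qquad e^{-iG_Z}\binom c0=\binom0{Zc}.$$
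The private times of $\check\eps$ are the mirror images of those of $\eps$. In each class $\{\eps,\check\eps\}$ we can therefore select a member $\eps$ whose private times meet $(0,T/2)$ in a set of positive measure. Below, we choose times in this set, outside $\mathcal N$. At these times the matrices of all other pulses are set to zero.

If $\check\eps\ne\eps$, we use two times, with the matrices $G_Z$ and then $-G_{Z_0}$, where
$$Z=\binom{L^\eps}{(Id-(L^\eps)^*L^\eps)^{1/2}},\qquad Z_0=\binom{Id}0 .$$
Then $X^{\check\eps}=Id$, and the upper left block of $X^\eps$ is $Z_0^*Z=L^\eps$.

If $\check\eps=\eps$, then $L^\eps$ is symmetric. We use one time, with the matrix $G_Z$, where
$$Z=\Gamma^{1/2}\binom{Id}{i\,Id},\qquad
\Gamma=\frac12\begin{pmatrix}Id+\Re L^\eps&\Im L^\eps\\ \Im L^\eps&Id-\Re L^\eps\end{pmatrix},$$
real and imaginary parts being taken entrywise. The real symmetric matrix $\Gamma$ is nonnegative, since its quadratic form at $(x,y)$ is $\frac12(|z|^2+\Re(z^TL^\eps z))$ with $z=x-iy$. Direct multiplication gives $Z^*Z=Id$ and $Z^TZ=L^\eps$. The latter is the upper left block of $(X^\eps)^TX^\eps$. This defines $G(L)$.

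For (ii), apply Proposition~\ref{Pr:clock} with $\delta=1-r$. Let $F(L)$ be the family of upper left $N\times N$ blocks of $\varphi^\eps(H_0(G(L)),\mu)$. It is reciprocal, it is continuous in $L$, and
\begin{equation}\label{eq:close}
\|F(L)-L\|\le1-r,\qquad L\in\mathcal B .
\end{equation}
Hence $L\mapsto M+L-F(L)$ maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $F(L)=M$.

For (i), take $\delta=(1-r)/4$ and apply Proposition~\ref{Pr:clock} in the same way. Choose an isometry $\Psi:\C^{3qN}\to L^2$ with columns in $\mathcal V$, whose first $N$ columns are within $\delta$ of $(\psi_1,\dots,\psi_N)$ in operator norm. Apply Proposition~\ref{Pr:simul} with $\mathcal A=H_0(G(\mathcal B))$, and set
$$F(L)^\eps_{a,b}=\langle\psi_a,U^\eps_{V(H_0(G(L)))}\psi_b\rangle .$$
This family is reciprocal because the $\psi_a$ are real. It is continuous in $L$ by~\eqref{eq:lip}, and it satisfies~\eqref{eq:close}. The same fixed point argument applies.
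\end{proof}

\begin{corollary}\label{Cor:one}
Let $d\geq2$ and let $\eps$ be a pulse. If $\check\eps\ne\eps$, then $\{U_V^\eps:V\in\mathcal V\}$ is strongly dense in the unitary group of $L^2$. If $\check\eps=\eps$, its strong closure in that group is the set of symmetric unitary operators.
\end{corollary}

\begin{proof}
When $\check\eps=\eps$, every limit is symmetric by~\eqref{eq:rec}. Now let $W$ be unitary, and symmetric if $\check\eps=\eps$. Take a real orthonormal basis $(\psi_a)$. Apply Theorem~\ref{Th:exact} to $\{\eps,\check\eps\}$ and to $M^\eps_{a,b}=(1-1/N)\langle\psi_a,W\psi_b\rangle$, $a,b\le N$. As $N\to\infty$ the resulting propagators tend to $W$ weakly, and hence strongly since all these operators are unitary.
\end{proof}

\begin{remark}
The local theorem of~\cite{LRST} requires $\Im\int_0^T\eps(t)e^{i\omega(t-T/2)}dt\neq0$ at the transition frequencies $\omega$. This function of $\omega$ vanishes identically if and only if $\check\eps=\eps$. So, for Equation~\eqref{eq:pde}, its non-vanishing at a single frequency is necessary and sufficient for the global result.
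\end{remark}

\section{Construction of the operators}\label{sec:constr}

\subsection{A clock that reads the pulse}

\begin{proof}[Proof of Proposition~\ref{Pr:clock}]
\emph{Step 1: choice of the parameters.} Let $\mathcal Q$ be the rational span of the numbers $E_\eps(T)$, $\eps\in\mathcal E$. It is countable, and the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. So there is a null set $\mathcal N$ outside which
$$\eps(t)\neq\eps'(t)\ \Longrightarrow\ E_\eps(t)-E_{\eps'}(t)\notin\mathcal Q .$$
Let $\mathcal D$ be the finite set of the numbers $E_\eps(t_k)-E_{\eps'}(t_k)$ with $\eps(t_k)\ne\eps'(t_k)$. There is a $\Q$-linear map from the rational span of $\mathcal Q\cup\mathcal D$ to $\R$ that vanishes on $\mathcal Q$ and at no point of $\mathcal D$. After scaling, its values on $\mathcal D$ are at distance more than $8\eta$ from $\Z$, for some $\eta\in(0,1/16)$.

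Fix a smooth real even function $\theta_2$ on $\R/\Z$, supported in $[-\eta,\eta]$ and of norm one in $L^2$. Choose $\eta'\in(0,\eta)$ so that translations by at most $\eta'$ change $\theta_2$ by at most $\delta/2$ in $L^2$. By Kronecker's theorem, a $\Q$-linear map can be approximated modulo $\Z$, on any finite set, by multiplication by a real number. Hence there is $\lambda\in\R$ with
\begin{equation}\label{eq:kron}
\operatorname{dist}(\lambda E_\eps(T),\Z)<\eta'\quad(\eps\in\mathcal E),\qquad
\operatorname{dist}(\lambda x,\Z)>8\eta\quad(x\in\mathcal D).
\end{equation}

Next choose $\tau>0$ with two properties. The closed intervals of radius $2\tau$ around the $t_k$ are disjoint and contained in $(0,T/2)$. Each $\lambda E_\eps$ varies by less than $\eta$ on intervals of length $2\tau$. Let $\chi$ and $\theta_1$ be smooth real even functions on $\R/T\Z$, supported in $[-\tau,\tau]$, with $\int\chi=\int\theta_1^2=1$.

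For a block $P\in\pi(t_k)$, let $G_k^P$ be the common value of $G_k^\eps$ on $P$. Let $\zeta_{k,P}$ be a smooth real function on $\R/\Z$ that equals $1$ within distance $3\eta$ of $\{\lambda E_\eps(t_k):\eps\in P\}$ and vanishes beyond distance $4\eta$.

\emph{Step 2: a model that is solved explicitly.} On the torus $\mathbb T=(\R/T\Z)\times(\R/\Z)$, with points $z=(s,y)$, define
$$\Phi_0(z)=\sum_{k=1}^p\sum_{P\in\pi(t_k)}\chi(s-t_k)\zeta_{k,P}(y)G_k^P,\qquad
\Phi(z)=\Phi_0(z)+\overline{\Phi_0(-z)},$$
and $\theta(z)=\theta_1(s)\theta_2(y)$. For a unit vector $c\in\C^N$, consider
\begin{equation}\label{eq:transport}
i\partial_tu=[-i\partial_s+\Phi(z)-i\eps(t)\lambda\partial_y]u,\qquad u(0)=\theta c .
\end{equation}
With $\gamma(t)=(t,\lambda E_\eps(t))$, the solution is $u(t,z+\gamma(t))=\theta(z)g(t,z)c$, where
$$i\partial_tg=\Phi(z+\gamma(t))g,\qquad g(0,z)=Id .$$

Let $z$ be in the support of $\theta$. The terms of index $k$ in $\Phi_0(z+\gamma(t))$ vanish unless $|t-t_k|\le2\tau$. In that case $y+\lambda E_\eps(t)$ is within $2\eta$ of $\lambda E_\eps(t_k)$. By~\eqref{eq:kron}, their sum is $\chi(s+t-t_k)G_k^\eps$.

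The terms of index $k$ in $\overline{\Phi_0(-z-\gamma(t))}$ vanish unless $|t-(T-t_k)|\le2\tau$. We have $-E_\eps(T-t_k)=E_{\check\eps}(t_k)-E_\eps(T)$. So in that case $-y-\lambda E_\eps(t)$ is within $3\eta$ of $\lambda E_{\check\eps}(t_k)$ modulo $\Z$, and the sum is $\chi(s+t+t_k)\overline{G_k^{\check\eps}}$.

Since $e^{-i\bar G}=(e^{-iG})^T$ for Hermitian $G$, we obtain $g(T,z)=W_G^\eps$ on the support of $\theta$. The first inequality of~\eqref{eq:kron} then gives
\begin{equation}\label{eq:return}
\|u(T)-\theta\,W_G^\eps c\|_{L^2(\mathbb T)}\le\delta/2 .
\end{equation}

\emph{Step 3: truncation.} We use the Fourier basis $e^{2\pi i(\xi_1s/T+\xi_2y)}$, $\xi\in\Z^2$. The function $\Phi$ is Hermitian and $\Phi(-z)=\overline{\Phi(z)}$. Multiplication by $\Phi$ therefore has a real symmetric matrix in this basis. Let $P_n$ be the projection on the modes $|\xi_1|,|\xi_2|\le n$. On its range, of dimension $qN$ with $q=(2n+1)^2$, set
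$$H_0(G)=P_n(-i\partial_s+\Phi)P_n,\qquad \mu=-i\lambda\partial_y,\qquad Jc=\frac{P_n\theta}{\|P_n\theta\|}\,c .$$
These three matrices are real, and $H_0(G)$ is affine in $G$.

The function $P_nu$ solves~\eqref{eq:ode} up to the source term $P_n\Phi(Id-P_n)u$. The norms $\|\Phi\|_{C^1}$ and $\|u(t)\|_{H^1}$ are bounded independently of $t$, $c$, $G$ and $N$. So the source is $O(1/n)$, with the same uniformity. Duhamel's formula and~\eqref{eq:return} give the required estimate for some $n$ that does not depend on $N$.

It remains to choose the basis. The matrix $\mu$ has trace zero, and $J^T\mu J=0$ because $\theta$ is even. Thus the compression of $\mu$ to the orthogonal complement of the range of $J$ has trace zero. A real quadratic form of trace zero vanishes at some unit vector. By induction, the columns of $J$ extend to a real orthonormal basis in which $\mu$ has zero diagonal. We write all matrices in this basis.
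\end{proof}

\subsection{From matrices to potentials}

The next lemma is proved in Section~\ref{sec:nonlocal}. Functions on a subset of $\R^d$ are extended by zero.

\begin{lemma}\label{Le:nonlocal}
Let $d\ge2$, and let $Q$ be a closed cube in an open ball $\B\subset\R^d$. Let $K$ be an integral operator on $L^2(Q)$ with a bounded real symmetric kernel. There is a sequence $V_k\in C_c^\infty(\B;\R)$ such that, for each $f\in L^2(Q)$, one can find $f_k\in H^2(\R^d)$ with
$$f_k\to f,\qquad(-\Delta+V_k)f_k\to Kf\qquad\text{in }L^2 .$$
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{Pr:simul}]
The dipole $x_1$ cannot be changed. We make the state oscillate rapidly between two regions, so that it experiences the mean of two dipole matrices.

\emph{Step 1: a second copy of the states.} We construct an isometry $\Psi'$ with columns $f_1,\dots,f_n\in\mathcal V$, supported away from the columns of $\Psi$, such that
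\begin{equation}\label{eq:dipole}
\Psi^*x_1\Psi+\Psi'^*x_1\Psi'=2\mu,
\end{equation}
and such that the products $f_af_b$, $a\le b$, are linearly independent.

Let $\beta\in\mathcal V$ be nonzero and supported away from the columns of $\Psi$. Orthonormalize the functions $\beta(x)x_1^{2^a}$, $1\le a\le n$, into $g_1,\dots,g_n$. The exponents $2^a+2^b$, $a\le b$, are distinct, so the products $g_ag_b$ are independent. Diagonalize the real symmetric matrix
$$4\mu-2\Psi^*x_1\Psi-(\langle g_a,x_1g_b\rangle)_{a,b}=O\operatorname{diag}(c_1,\dots,c_n)O^T .$$
Let $\beta_j\in\mathcal V$ be normalized radial bumps whose centers have first coordinate $c_j$. By choosing their second coordinates, we make their supports disjoint from each other and from the previous ones. Then $f_a=(g_a+\sum_jO_{a,j}\beta_j)/\sqrt2$ has the stated properties.

By independence, there is a linear map $H_0\mapsto w(H_0)$, with values in the span of the $f_af_b$, such that $\Psi'^*w(H_0)\Psi'=2H_0$. We look for $V(H_0)$ in the form $V_*+w(H_0)$. By~\eqref{eq:lip}, the propagator is then Lipschitz in $H_0$, with a constant independent of $V_*$. The map $\varphi^\eps(\cdot,\mu)$ is Lipschitz too. It is therefore enough to find $V_*$ when $\mathcal A$ is finite.

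\emph{Step 2: averaging.} Let $Q$ be a cube that contains all the supports. On $L^2(Q)$, define
$$K_0=\Psi'\Psi^*+\Psi\Psi'^*,\qquad L(t)=w(H_0)+\eps(t)x_1 .$$
The eigenvalues of $K_0$ are $-1,0,1$; let $P_{-1},P_0,P_1$ be its spectral projections. The range of $P_{\pm1}$ is that of the isometry $\Psi_\pm=(\Psi\pm\Psi')/\sqrt2$. By Step 1,
\begin{equation}\label{eq:compress}
\Psi_\pm^*L(t)\Psi_\pm=H_0+\eps(t)\mu .
\end{equation}

Let $U_\omega(t)$ be the propagator of $\omega K_0+L(t)$, with $\omega T\in2\pi\N$. Let $Y(t)$ be that of $\sum_jP_jL(t)P_j$. The generator of $Y_\omega(t)=e^{i\omega tK_0}U_\omega(t)$ differs from that of $Y$ by the derivative of
$$R_\omega(t)=\sum_{j\ne l}\int_0^te^{i\omega(j-l)s}P_jL(s)P_l\,ds .$$
By the Riemann--Lebesgue lemma, $R_\omega\to0$ uniformly on $[0,T]$. Integrating $\frac d{dt}(Y^*Y_\omega)=-iY^*\dot R_\omega Y_\omega$ by parts gives
$$\|Y_\omega(T)-Y(T)\|\le\sup_t\|R_\omega(t)\|\Big(1+2\int_0^T\|L\|\Big)\longrightarrow0 .$$
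Now $Y_\omega(T)=U_\omega(T)$ and $\Psi=(\Psi_++\Psi_-)/\sqrt2$. So~\eqref{eq:compress} yields $U_\omega(T)\Psi\to\Psi\varphi^\eps(H_0,\mu)$. Fix $\omega$ such that the error is at most $\delta/2$ for all $\eps\in\mathcal E$ and $H_0\in\mathcal A$.

\emph{Step 3: replacing $\omega K_0$ by a Schr\"odinger operator.} Apply Lemma~\ref{Le:nonlocal} to $K=\omega K_0$. Outside $\overline\B$, both $f_k$ and $\Delta f_k$ tend to zero in $L^2$. By the interior elliptic estimate, $\nabla f_k$ tends to zero locally there. We may thus multiply $f_k$ by a fixed cutoff equal to $1$ near $\overline\B$. By density, we may then assume that the $f_k$ are smooth and supported in a fixed ball. In particular $x_1f_k\to x_1f$.

Let $\psi(t)=U_\omega(t)\psi(0)$, and let $\Pi_m$ be finite-rank orthogonal projections that tend strongly to $Id$ on $L^2(Q)$. By dominated convergence, the residual
$$\rho_m=(i\partial_t-K-L(t))\Pi_m\psi$$
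tends to zero in $L^1(0,T;L^2)$. Write $\Pi_m\psi(t)=\sum_jc_j(t)f^j$ and set $u_k(t)=\sum_jc_j(t)f_k^j$. As $k\to\infty$, $u_k(t)\to\Pi_m\psi(t)$, and the residual of $u_k$ in~\eqref{eq:pde} with $V=V_k+w(H_0)$ tends to $\rho_m$ in $L^1(0,T;L^2)$. We apply Duhamel's formula and let $k$, and then $m$, go to infinity. This gives
$$U^\eps_{V_k+w(H_0)}\psi(0)\longrightarrow U_\omega(T)\psi(0).$$
It remains to take $V_*=V_k$ with $k$ large.
\end{proof}

\subsection{Non-local couplings}\label{sec:nonlocal}

\begin{proof}[Proof of Lemma~\ref{Le:nonlocal}]
We cut $Q$ into small cells and join them by channels that carry fast waves of small mass. By linearity we work with real functions.

Call a set $\Gamma\subset L^2\times L^2$ \emph{realizable} if there is a sequence $V_k\in C_c^\infty(\B;\R)$ such that the distance from each point of $\Gamma$ to the graph of $-\Delta+V_k$ tends to zero. We must show that the graph of $K$ is realizable. By separability and a diagonal argument, we have the following principle:
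\begin{itemize}
\item[$(*)$] if the sets $\Gamma_m$ are realizable and the distance from each point of $\Gamma$ to $\Gamma_m$ tends to zero, then $\Gamma$ is realizable.
\end{itemize}

\emph{Step 1: degenerate weights.} Let $\sigma\ge0$ be bounded and upper semicontinuous, and let $Y$ be real and bounded, both with compact support in $\B$. Let $\mathcal H_\sigma$ be the separated completion of $H^1(\R^d)$ for
$$\langle v,\phi\rangle_\sigma=\int\sigma(\nabla v\cdot\nabla\phi+v\phi).$$
Consider the pairs $(\sqrt\sigma v,g)$, where $v\in\mathcal H_\sigma$, where $g\in L^2$ vanishes on $\{\sigma=0\}$, and where
\begin{equation}\label{eq:weight}
\int\sigma(\nabla v\cdot\nabla\phi+Yv\phi)=\int\sqrt\sigma\,g\phi,\qquad\phi\in C_c^\infty(\R^d).
\end{equation}
We claim that they form a realizable set. We may assume $Y=0$, since mollifications of $Y$ can be added to the potentials afterwards.

Choose uniformly bounded smooth functions $\sigma_k>0$, each constant outside a compact subset of $\B$, with $\sigma_k\geq\sigma$ and $\sigma_k\to\sigma$ pointwise. Put $V_k=\Delta\sqrt{\sigma_k}/\sqrt{\sigma_k}$ and $F=g+\sqrt\sigma v$. Let $v_k\in H^1(\R^d)$ solve $\langle v_k,\phi\rangle_{\sigma_k}=\int\sqrt\sigma F\phi$ for all $\phi\in H^1(\R^d)$. Then $u_k=\sqrt{\sigma_k}v_k$ is in $H^2$, and
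$$(-\Delta+V_k+1)u_k=\sqrt{\sigma/\sigma_k}\,F\longrightarrow F .$$
For any $v'\in H^1(\R^d)$ we have $\langle v_k-v',\phi\rangle_{\sigma_k}=\langle v-v',\phi\rangle_\sigma-\langle v',\phi\rangle_{\sigma_k-\sigma}$, and so
$$\|v_k-v'\|_{\sigma_k}\le\|v-v'\|_\sigma+\|v'\|_{\sigma_k-\sigma}.$$
The last term tends to zero. Thus $\limsup\|u_k-\sqrt\sigma v\|\le2\|v-v'\|_\sigma$, which is arbitrarily small. This proves the claim.

\emph{Step 2: cells and channels.} We first describe a funnel. On the cylinder $\{(u,y):0\le u\le1,\ |y|\le1\}\subset\R\times\R^{d-1}$, consider $s=u-\beta(u)|y|^2$. Here $\beta\in C_c^\infty(0,1)$ is nonnegative and nonzero, with $|\beta'|<1$. The gradient lines of $s$ cross the cylinder and move towards its axis. They map the entrance disc onto a disc of radius $\vartheta<1$, and this map commutes with $O(d-1)$. Near both ends, $s=u$. By putting scaled copies end to end, we can thus narrow a disc of radius $r$ as much as we like, within a cylinder of height $r/(1-\vartheta)$.

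Divide $Q$ into $\nu$ cubes of side $h$, and set $r=c\,h\,\nu^{-1/(d-1)}$, where $c>0$ is a small dimensional constant. Let $Q_1,\dots,Q_\nu$ be the concentric open cubes of side $h-4r/(1-\vartheta)$, and let $\Omega$ be their union. Note that $r=o(h)$ as $h\to0$. In the interior of the upper face of $Q_i$, choose disjoint closed discs $D_{ij}$, $j\ne i$, of radius $r$. On each disc, erect outwards a cylinder of height $r/(1-\vartheta)$. Set
$$c_{ij}=\int_{Q_i}\int_{Q_j}K(x,x')\,dx'\,dx .$$

For each $i<j$, join the centers of $D_{ij}$ and $D_{ji}$ by a simple smooth arc in $\B$. We take it to begin and end along the axes of the two cylinders, and otherwise to avoid all the closed cubes and cylinders. If $d\geq3$, the arcs can be taken disjoint. If $d=2$, we arrange that they meet at finitely many points, two at a time, along perpendicular straight segments.

Place two identical funnels at the ends of each arc, and join them by a thin tube around the arc. We parametrize the tube with a normal frame that is parallel for the normal connection, so that its longitudinal lines are orthogonal to its sections. If the tubes are thin enough, we obtain smooth embeddings
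$$\Theta:[0,\ell]\times D_{ij}\to\B\setminus\Omega,\qquad(s,y)\mapsto\Theta(s,y),$$
which we call channels, with the following properties.
\begin{itemize}
\item $\Theta(0,\cdot)$ is the identity, and $\tau_{ij}=\Theta(\ell,\cdot)$ is an isometry onto $D_{ji}$. We set $\tau_{ji}=\tau_{ij}^{-1}$.
\item The lines $y=\text{const}$ are orthogonal to the sections $s=\text{const}$. So they are tangent to $\nabla s$, where $s$ is viewed as a function on the channel.
\item The channels meet $\overline\Omega$ only in their end discs. They are disjoint, except for square crossings when $d=2$.
\item Near the ends and the crossings, they are straight and $|\nabla s|=1$.
\end{itemize}
Reparametrizing $s$ away from the ends and the crossings, we make $\ell$ an integer, with $\ell\equiv3\pmod4$ if $c_{ij}>0$ and $\ell\equiv1\pmod4$ otherwise. We discard the channels with $c_{ij}=0$.

On each disc, let $\chi$ be the multiple of $\exp(-1/(1-|y|^2/r^2))$ with $\chi\ge0$ and $\int\chi^2=1$, where $y$ is measured from the center. Define a symmetric form on $H^1(\Omega)$ by
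$$b(v,\phi)=\sum_{i\ne j}c_{ij}\int_{D_{ij}}\chi^2\,(v\circ\tau_{ij})\,\phi .$$
Let $\Gamma_h$ be the set of pairs $(v,g)\in H^1(\Omega)\times L^2(\Omega)$ such that $v$ is smooth up to the open upper faces and
\begin{equation}\label{eq:network}
\int_\Omega\nabla v\cdot\nabla\phi+b(v,\phi)=\int_\Omega g\phi,\qquad\phi\in H^1(\Omega).
\end{equation}

\emph{Step 3: $\Gamma_h$ is realizable.} In the channel from $D_{ij}$ to $D_{ji}$, let $a\geq0$ solve
\begin{equation}\label{eq:wkb}
2\nabla a\cdot\nabla s+a\Delta s=0,\qquad a=|c_{ij}|^{1/2}\chi\ \text{ on }D_{ij}.
\end{equation}
This function is positive inside the channel and vanishes to infinite order on its lateral boundary. The field $a^2\nabla s$ is divergence free and $\tau_{ij}$ is an isometry, so $a=|c_{ij}|^{1/2}\chi$ on $D_{ji}$ too.

Let $\kappa\in\frac\pi2+2\pi\N$ be large. Then $\cos\kappa\ell=0$ and $\varsigma:=\sin\kappa\ell=-\operatorname{sign}c_{ij}$. For $(v,g)\in\Gamma_h$, define on the channel
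$$w(s,y)=v(y)\cos\kappa s+\varsigma\,v(\tau_{ij}y)\sin\kappa s .$$
It agrees with $v$ on both end discs. Outside $\Omega$, let $\rho=\sum a$ and $z=\sum aw$, the sums running over the channels. These functions are smooth up to $\partial\Omega$. We apply Step 1 with
$$\sigma=\begin{cases}1&\text{on }\overline\Omega,\\ \rho^2/\kappa&\text{elsewhere,}\end{cases}\qquad
Y=\begin{cases}-\kappa^2|\nabla s|^2&\text{on the channels,}\\0&\text{elsewhere.}\end{cases}$$
The two definitions of $Y$ agree on a crossing. Neither $\sigma$ nor $Y$ depends on $(v,g)$.

Extend $v$ to $\tilde v$ by setting $\tilde v=z/\rho$ on $\{\rho>0\}$, where it is bounded uniformly in $\kappa$. Let us check that $\tilde v\in\mathcal H_\sigma$. The cells and channels together form a Lipschitz set. If $d\geq3$, then $\tilde v=w$ on each channel, so $\tilde v$ is $H^1$ on this set and extends to $H^1(\R^d)$. If $d=2$, the same holds after we cut $\tilde v$ off in discs of radius $\eta$ around the corners of the crossings. The functions $\tilde v$ and $\rho\nabla\tilde v=\nabla z-\tilde v\nabla\rho$ are bounded near a corner, and $\sigma$ tends to zero there. So the cutoff error tends to zero in $\|\cdot\|_\sigma$ with $\eta$.

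The product of $a$ with a function of $y$ still solves the transport equation in~\eqref{eq:wkb}. Hence the terms of order $\kappa^2$ and $\kappa$ cancel in $(-\Delta+Y)(aw)$. It follows that
$$e_\kappa=(-\Delta z+Yz+\tilde v\Delta\rho)\one_{\{\rho>0\}}$$
is bounded uniformly in $\kappa$. The field $\rho^2\nabla\tilde v=\rho\nabla z-z\nabla\rho$ is smooth outside $\Omega$, with divergence $\rho\Delta z-z\Delta\rho$. Near the discs it equals $a^2\nabla w$. Integration by parts gives
$$\int_{\R^d\setminus\Omega}\sigma(\nabla\tilde v\cdot\nabla\phi+Y\tilde v\phi)
=\frac1\kappa\int\rho\,e_\kappa\phi+\frac1\kappa\sum\Big(\int_{D_{ji}}a^2\phi\,\partial_sw-\int_{D_{ij}}a^2\phi\,\partial_sw\Big).$$
We have $\partial_sw=\kappa\varsigma\,v\circ\tau_{ij}$ on $D_{ij}$ and $\partial_sw=-\kappa\varsigma\,v\circ\tau_{ji}$ on $D_{ji}$. So the boundary terms add up to $b(v,\phi)$.

By~\eqref{eq:network}, $\tilde v$ thus satisfies~\eqref{eq:weight} with right-hand side $g+\kappa^{-1/2}e_\kappa$. Moreover $\sqrt\sigma\tilde v=v+\kappa^{-1/2}z$. As $\kappa\to\infty$, this pair tends to $(v,g)$. By Step 1 and $(*)$, $\Gamma_h$ is realizable.

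\emph{Step 4: small cells.} Let $\Pi$ be the orthogonal projection onto the span of the $\one_{Q_i}$. Since $r=o(h)$, it tends strongly to $Id$ on $L^2(Q)$ as $h\to0$. In this step the constants do not depend on $h$.

We have $|c_{ij}|\le Ch^{2d}$ and $\chi^2\le Cr^{1-d}\le Ch^{1-2d}$. The discs are disjoint and the $\tau_{ij}$ are isometries, so
$$|b(v,\phi)|\le Ch\|v\|_{L^2(\partial\Omega)}\|\phi\|_{L^2(\partial\Omega)} .$$
The trace and Poincar\'e inequalities on each cube give
$$\|v-\Pi v\|^2_{L^2(\partial\Omega)}\le Ch\|\nabla v\|^2_{L^2(\Omega)},\qquad
\|\Pi v\|^2_{L^2(\partial\Omega)}\le Ch^{-1}\|v\|^2_{L^2(\Omega)} .$$
Also, $b(\Pi v,\Pi\phi)$ differs from $\langle K\Pi v,\Pi\phi\rangle$ only by the terms $i=j$, whose sum is at most $Ch^d\|v\|\|\phi\|$. Therefore
\begin{equation}\label{eq:form}
|b(v,\phi)-\langle K\Pi v,\Pi\phi\rangle|\le Ch\|v\|_{H^1(\Omega)}\|\phi\|_{H^1(\Omega)} .
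\end{equation}

Let $\Lambda=\|K\|+1$, $f\in L^2(Q)$ and $F=\Pi K\Pi f+\Lambda\Pi f$. For small $h$, the problem
$$\int_\Omega(\nabla v\cdot\nabla\phi+\Lambda v\phi)+b(v,\phi)=\int_\Omega F\phi,\qquad\phi\in H^1(\Omega),$$
is coercive with constant $1/2$, by~\eqref{eq:form}. The same estimate shows that $\Pi f$ solves it up to an error $Ch\|f\|\|\phi\|_{H^1}$. Hence its solution satisfies $\|v-\Pi f\|_{H^1(\Omega)}\le Ch\|f\|$.

In each cube, $-\Delta v+\Lambda v$ is constant. The normal derivative of $v$ is $-c_{ij}\chi^2\,v\circ\tau_{ij}$ on $D_{ij}$ and zero elsewhere. If $v$ is locally $H^m$ up to all the open upper faces, these data are locally $H^{m-1/2}$, and so $v$ is locally $H^{m+1}$. Thus $v$ is smooth up to these faces, and $(v,F-\Lambda v)\in\Gamma_h$. This pair tends to $(f,Kf)$ as $h\to0$. By $(*)$, the graph of $K$ is realizable.
\end{proof}

\section{Optimality of the results}\label{sec:sharp}

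\subsection{The auxiliary levels}

When the number of levels is fixed, asymmetry of the pulse does not even ensure a dense range.

\begin{theorem}\label{Th:counter}
There is a pulse $\eps\in C_c^\infty(0,T)$ with $\check\eps\ne\eps$ such that, for every $N\geq2$, the set $\varphi^\eps(\mathcal S_\R\times\mathcal S_\R)$ is not dense in the group of $N\times N$ unitary matrices.
\end{theorem}

\begin{proof}
Take a real $p\in C_c^\infty(0,T/6)$ that differs from its reversal $p'$ on this interval. Let $\eps$ be the concatenation of $p,p',p',p,p',p$, in this order. It begins with $p$, whereas $\check\eps$ begins with $p'$. If $W$ is the propagator for $p$, then
$$\varphi^\eps(H_0,\mu)=P_2P_1,\qquad P_1=W^TW,\qquad P_2=(WW^T)^2 .$$
As $W$ runs over the unitary group, these products form a compact set. We show that it contains no real orthogonal matrix $R$ with a simple non-real eigenvalue.

Suppose that $R=P_2P_1$. The $P_j$ are symmetric, so $R^{-1}=R^T=P_1P_2=P_2^{-1}RP_2$. Hence $P_2$ exchanges two conjugate eigenlines of $R$, and it has two opposite eigenvalues. On the other hand, $Id=R^TR=P_1P_2^2P_1$, so $P_2^{-2}=P_1^2$. This matrix is similar to $P_2$. Thus $z\mapsto z^{-2}$ maps the finite spectrum of $P_2$ onto itself, and is injective on it. This is impossible with two opposite eigenvalues.
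\end{proof}

For this pulse, the matrix $rR$ with $r$ close to $1$ is at a positive distance from all $N$-level propagators. By Theorem~\ref{Th:exact}, it is nevertheless a block of a larger one.

\subsection{The bound on the norm}

Suppose that $\psi_1,\dots,\psi_N$ have compact support. Then no matrix $(\langle\psi_a,U_V^\eps\psi_b\rangle)$ has norm one. Otherwise, a nonzero solution of~\eqref{eq:pde} would have compact support at times $0$ and $T$. Write it as
$$\psi(t,x)=e^{-iE_\eps(t)x_1-i\int_0^tE_\eps^2}\,u(t,x+\xi(t)),\qquad \xi(t)=2e_1\int_0^tE_\eps .$$
Then $i\partial_tu=-\Delta u+V(x-\xi(t))u$. This potential is bounded and supported in a fixed ball. For such potentials, a solution in $C([0,T];L^2)$ that has compact support at both endpoints vanishes; this is a special case of~\cite[Theorem~1]{EKPV}.

So, for compactly supported real states and a separated set of pulses, Theorem~\ref{Th:exact}(i) gives the whole attainable set. It consists exactly of the reciprocal families of matrices of norm less than one.

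\subsection{The separation of the pulses}

Let $a\neq0$ be a pulse supported in $(0,T/2)$, and take $\mathcal E=\{0,a,\check a,a+\check a\}$ and $N=1$. Suppose that $M^0=M^a=M^{\check a}=1-\delta$. Then the three corresponding propagators move $\psi_1$ by $\sqrt{2\delta}$. By~\eqref{eq:caus}, $U_V^{a+\check a}$ moves it by at most $3\sqrt{2\delta}$. This excludes $M^{a+\check a}=0$ when $\delta<1/9$. Hence the separation assumption cannot be dropped from Theorem~\ref{Th:exact}.

\end{document}
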